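\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Away from resonance, a long ring is its own best block model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The circulant ring $C_n(1,\dots,c)$ can be better described by two
communities than by none, although its nodes are all equivalent. Here I ask
how much evidence the ring can receive from an unrestricted stochastic block
model, with any number of blocks. The question is equivalent to finding the
inducibility of the ring, which was recently determined for long plain cycles
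($c=1$). I prove that the supremum of the evidence is exactly $2n/(n^n-n)$,
provided that $n$ is large and $c/n$ is not within $3/n$ of a fraction with
denominator at most $\Lambda\ln n$, where $\Lambda$ is an absolute constant.
The supremum is approached by using one block per node and nesting the same
model inside each block. The hypothesis holds for all
$2\le c\le n/(2\Lambda\ln n)$, and for all but $O(\ln^2n)$ values of $c<n/2$.
An arithmetic hypothesis cannot be avoided: when a fraction with small
denominator lies between $c/n$ and $(c+1)/n$, a longer ring is a better model,
by an exponential factor if the denominator is bounded. Consequently the
formula fails for $\Theta(\ln^2n)$ interaction ranges $c\ge2$, the smallest of
which is of order $n/\ln n$.
\end{abstract}

\maketitle

% ======================================================================
\section{Introduction}
% ======================================================================

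The stochastic block model (SBM) gives each node a random label and links two
nodes with a probability set by their labels~\cite{holland}. Descriptions of a
network are then ranked by their evidence, the probability that they assign to
the observed graph~\cite{peixoto}. Vazquez found that this ranking favours
communities in networks wired by local rules, even when no node is
special~\cite{vazquez25}. His simplest solvable example is the ring
$C_n(1,\dots,c)$. For $c=2$ two half rings beat the unpartitioned description
by a factor $2^{n+o(n)}$, whereas for $c=1$ they lose~\cite{ring}. Two blocks
are only one possible description, and this raises a question that involves no
choice of prior: which block model does the ring like best?

Maximising the evidence of a graph over all block models amounts to finding its
\emph{inducibility}, the largest limiting fraction of $n$-node subsets of a big
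graph that can induce it. Pippenger and Golumbic~\cite{pg} showed that the
inducibility of an $n$-node graph is at least $n!/(n^n-n)$. Their construction
is the iterated blow-up, in which each node is replaced by a copy of the whole
graph, again and again. They conjectured that it is optimal for cycles with
$n\ge5$. The conjecture was proved for $n=5$~\cite{bhlp}, up to a constant
factor for all $n$~\cite{pg,ht,knv}, and very recently for all large
$n$~\cite{longcycles,longpaths}. The iterated blow-up is also optimal for
almost all graphs, by work of Fox, Huang and Lee described in~\cite{fsw} (see
also~\cite{yuster}), for dense enough random abelian Cayley graphs~\cite{fsw},
and for large Paley graphs of prime order and some other explicit Cayley
graphs~\cite{kw}. In the random and Paley examples, any two nodes are told apart
by polynomially many others. In the ring, consecutive nodes are told apart by
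just two others, however large $c$ is. I know of no earlier determination for
long rings with $c\ge2$, apart from the nearly complete ones with $n\le2c+3$.

The answer depends on the arithmetic of $c/n$. For large $n$ and almost every
range $c$, sparse or dense, the iterated blow-up is exactly optimal. When $c/n$
resonates with a fraction of denominator somewhat below $\ln n$, a longer ring
does far better. The two results locate the critical denominator up to a
constant factor.

The proof reveals a random copy of the ring node by node. Bounding the count
through disjoint sets of candidates is the method of~\cite{pg,knv,fsw}, which I
use in entropy form, in the spirit of~\cite{rad}. For large $c$ the process must
start from a large seed, and the resulting bound loses a superpolynomial factor.
The main step is to remove this loss, by means of a rigidity estimate that is
linear in the entropy deficit and uniform in $c$. The rigidity comes from the
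second neighbours, so the argument needs $c\ge2$ and does not use the results
on cycles. Section~\ref{sec:model} gives the model and the statements, and
Sec.~\ref{sec:resonance} treats resonant rings. Section~\ref{sec:entropy}
introduces the deficit, Sec.~\ref{sec:rigidity} proves rigidity, and
Sec.~\ref{sec:max} obtains the maximal evidence. Section~\ref{sec:conclusions}
concludes.

% ======================================================================
\section{Model and results}
\label{sec:model}
% ======================================================================

\subsection{Stochastic block model evidence}

Write $H=C_n(1,\dots,c)$, with $c<n/2$. Its nodes, called \emph{positions}, are
the elements of $\Z_n$, and $i\sim j$ when their circular distance is between
$1$ and $c$. An SBM with $N$ blocks consists of label probabilities $\pi_a$ and
symmetric link probabilities $\theta_{ab}$. Its evidence, summed over all
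partitions, is
\begin{equation}
P(\pi,\theta)=\sum_{z\in\{1,\dots,N\}^n}\ \prod_i\pi_{z_i}
\prod_{\substack{i<j\\ i\sim j}}\theta_{z_iz_j}
\prod_{\substack{i<j\\ i\not\sim j}}(1-\theta_{z_iz_j}).
\end{equation}
Let $P^*(n,c)$ be the supremum over $N$, $\pi$ and $\theta$. Averaging over a
prior, or keeping a single partition as in~\cite{ring}, cannot give more than
$P^*$.

A graph defines an SBM with one block per vertex, equal label probabilities, and
its adjacency matrix as $\theta$. The model defined by $H$ has evidence at least
$2n/n^n$, with one term for each rotation or reflection. Placing a model of
evidence $P$ inside each of its blocks gives at least $(2n+nP)/n^n$. Iterating,
\begin{equation}
P^*(n,c)\ge\frac{2n}{n^n-n}.
\label{eq:lower}
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $\Lambda$ and $n_0$ with the following property.
Let $n\ge n_0$ and $2\le c<n/2$, and suppose that no fraction with denominator
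at most $\Lambda\ln n$ lies in $\big(\frac{c-2}{n},\frac{c+3}{n}\big]$. Then
\begin{equation}
P^*(n,c)=\frac{2n}{n^n-n}.
\label{eq:main}
\end{equation}
Equivalently, $C_n(1,\dots,c)$ has inducibility $n!/(n^n-n)$.
\end{theorem}

\begin{theorem}\label{thm:res}
Let $c\ge1$ and $n\ge2c+3$. If a fraction with denominator $q$ lies in
$\big[\frac cn,\frac{c+1}{n}\big]$, then
\begin{equation}
P^*(n,c)\ge\frac{2n}{n^n}\,e^{t},\qquad
t=\big\lfloor\lfloor n/q\rfloor\,e^{-q-1}\big\rfloor .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
As $n\to\infty$, Eq.~\eqref{eq:main} fails for $\Theta(\ln^2n)$ values of $c$ in
$[2,(n-3)/2]$, and the smallest of them is $\Theta(n/\ln n)$.
\end{corollary}

\begin{proof}
Each of the $O(\ln^2n)$ fractions in $[0,1]$ with denominator at most
$\Lambda\ln n$ excludes at most five values of $c$ from Theorem~\ref{thm:main}.
None excludes a value in $[2,n/(2\Lambda\ln n)]$. Conversely, $(0,1/3]$ contains
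$\Omega(\ln^2n)$ distinct fractions $p/q$ with $q\le\frac12\ln n$. They are at
least $4/\ln^2n$ apart, so they give distinct values $c=\lfloor pn/q\rfloor$.
For each of these, Theorem~\ref{thm:res} applies with $t\ge1$ and
Eq.~\eqref{eq:main} fails. The smallest is $O(n/\ln n)$.
\end{proof}

\subsection{The circulant ring}

Outside Sec.~\ref{sec:resonance} I assume the hypothesis of
Theorem~\ref{thm:main}, with $\Lambda\ge20$ and $n$ large. Since $1/2$ is not in
the interval, $n\ge2c+7$. The symbols $\lesssim$ and $O(\cdot)$ in the proof hide
absolute constants, which in particular do not depend on $c$ or $\Lambda$.

For positions $a\ne b$, let $\Delta(a,b)$ be the set of other positions adjacent
to exactly one of them. Put $S=\{\pm(c-1),\pm c,\pm(c+1),\pm(c+2)\}$. A
\emph{module} of a graph is a vertex set $U$ such that each outside vertex is
adjacent to all of $U$ or to none of it. A graph is \emph{prime} if its only
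module with at least two vertices is the whole graph.

\begin{lemma}\label{lem:ring}
(i) $\Delta(j,j+1)=\{j-c,\,j+c+1\}$. If $a\neq b$ are not consecutive, then
$\Delta(a,b)$ contains two disjoint pairs of consecutive positions, all lying in
$(a+S)\cup(b+S)$.

(ii) The automorphisms of $H$ are its $2n$ rotations and reflections. The graphs
$H$ and $H-j$ are prime.

(iii) Let $B\subseteq\Z_n$, and let $\phi:\Z_n\setminus B\to\Z_n$ be an injection
preserving adjacency and non-adjacency. For all but $O(\#B)$ positions $j$, the
map $\phi$ is defined and agrees with an automorphism on
$\{j,j+1,j+c,j+c+1,j+c+2\}$.
\end{lemma}

\begin{proof}
(i) The first claim is immediate. Let $b=a+d$ with $2\le d\le n/2$. If $d<n-2c$,
take $\{a-c,a-c+1\}$ and $\{b+c-1,b+c\}$. Otherwise the non-neighbours of $a$
and those of $b$ form two disjoint arcs of $n-2c-1\ge6$ positions. At one end of
each arc there is a pair avoiding $a$ and $b$.

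(ii) Consecutive pairs are recognised by $\#\Delta=2$, which gives the
automorphisms. Let $U$ be a module of $H-0$ with at least two elements. It
contains $\Delta(a,b)\setminus\{0\}$ for all distinct $a,b\in U$, so by (i) it
contains a pair $j,j+1$. I claim that $j+2\in U\cup\{0\}$. If $j-c\ne0$, then
$j-c\in U$ and $j+2\in\Delta(j+1,j-c)$. If $j-c=0$, then $U$ contains in turn
$2c+1$, then $c-1\in\Delta(c,2c+1)$, then $-1\in\Delta(c-1,c)$, and then
$c+2\in\Delta(-1,c+1)$. By reflection, also $j-1\in U\cup\{0\}$. Thus $U$ spreads
to all of $H-0$. A proper module of $H$ cannot have two elements, by (i). If it
had more, deleting one of them would contradict what was just proved.

(iii) Call $j$ regular if $j,j+1\notin B$ and both $\phi(j)+S$ and $\phi(j+1)+S$
lie in the image of $\phi$. The image misses $\#B$ positions, so all but
$O(\#B)$ positions are regular. The image contains at most two elements of
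$\Delta(\phi(j),\phi(j+1))$, so for regular $j$ part (i) gives
$\phi(j+1)=\phi(j)\pm1$. If $j-1,j,j+1$ are regular, the three signs agree by
injectivity, and $\phi$ agrees with an automorphism on $\{j-1,\dots,j+2\}$. Now
$i+c+1$ is the only position other than $i$ that is adjacent to $i+1$ and not to
$i$. So the agreement extends to $j+c,j+c+1,j+c+2$ when these are not in $B$.
\end{proof}

\subsection{Optimal hosts}

A \emph{host} is a finite simple graph with vertex weights $x_v\ge0$ that sum to
$n$. For a vertex set $U$, write $|U|=\sum_{v\in U}x_v$ for its \emph{mass}, and
$\int_Ug=\sum_{v\in U}x_vg(v)$. An \emph{embedding} is a tuple
$X=(X_j)_{j\in\Z_n}$ of vertices with $X_i\sim X_j$ exactly when $i\sim j$. Its
entries are distinct, because $\Delta(i,j)$ is never empty. Put
\begin{equation}
Z=Z(x)=\sum_{X}\prod_jx_{X_j}.
\end{equation}
Then $Z/n^n$ is the evidence of an SBM. Conversely, sample $N$ nodes from any SBM
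and give them equal weights. The expectation of $Z/n^n$ tends to the evidence of
that SBM as $N\to\infty$. Hence $P^*=\sup Z/n^n$, where the supremum is over
hosts. Each induced copy of $H$ carries $2n$ embeddings, so the inducibility is
$n!\,P^*/(2n)$.

Fix $N\ge n$ and a host that maximises $Z$ among those with at most $N$ vertices.
Discard its vertices of weight zero. Then $Z\ge2n$. From now on $X$ is a random
embedding, drawn with probability $\prod_jx_{X_j}/Z$. Its law is invariant under
rotation of the positions. Optimality gives, for every vertex $v$ and vertex set
$U$,
\begin{equation}
\Pr(X_j=v)=\frac{x_v}{n},\qquad
\Pr(U\subseteq X)\le e^{\#U}\prod_{u\in U}x_u .
\label{eq:spread}
\end{equation}
Indeed, $Z$ is multilinear and homogeneous of degree $n$. At the optimum its
first derivatives are all equal, and by Euler's identity they equal $Z$. So
$\Pr(v\in X)=x_v$, and rotation invariance gives the first statement. The second
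follows by adding unit weight to each vertex of $U$, since the mixed derivative
satisfies $\partial_UZ(x)\le Z(x+1_U)\le(1+\#U/n)^nZ$.

% ======================================================================
\section{Resonant rings}
\label{sec:resonance}
% ======================================================================

A graph is better served by a slightly larger one if it fits into it in many
ways. This is known for paths~\cite{exoo} and for Cayley graphs with a few
vertices deleted~\cite{fsw}. At resonance it happens to the intact ring. For
example, deleting $0,3,6$ from $C_{10}(1,2,3)$ leaves $C_7(1,2)$.

\begin{proof}[Proof of Theorem~\ref{thm:res}]
By Eq.~\eqref{eq:lower} we may assume $t\ge1$. Let the fraction be $p/q$, and put
\[
m=\lfloor n/q\rfloor,\qquad n'=n+qt,\qquad c'=c+pt.
\]
Then $c'\le pn'/q\le c'+1$ and $c'<n'/2$. For $0\le a<m+t$, the integers
$d_i=a+\lfloor in'/q\rfloor$, $i\in\Z$, form a set $D_a$ of $q$ positions modulo
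$n'$. Their gaps are at least $m+t$, so the sets $D_a$ are disjoint. Also
$d_{i+p}-d_i\in\{c',c'+1\}$. If $d_i<j<d_{i+1}$, it follows that
\[
d_{i+p}\le j+c'<d_{i+p+1}.
\]
So each position outside $D_a$ has exactly $p$ of its $c'$ forward neighbours in
$D_a$.

Delete any $t$ of the sets $D_a$ from $C_{n'}(1,\dots,c')$. There remain $n$
positions, each joined in the forward direction to the next $c'-pt=c$ survivors.
They induce a copy of $H$. The model defined by the longer ring therefore has
evidence at least
\[
\frac{2n}{(n+qt)^n}\binom{m+t}{t}\ \ge\
\frac{2n}{n^n}\,e^{-qt}\Big(\frac mt\Big)^{t}\ \ge\ \frac{2n}{n^n}\,e^t .
\qedhere
\]
\end{proof}

% ======================================================================
\section{The entropy deficit}
\label{sec:entropy}
% ======================================================================

\subsection{A clock and a seed}

Call $j-c-1$ and $j-c$ the \emph{parents} of $j$, and call $j+c$ and $j+c+1$ its
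\emph{children}. Away from resonance, nearly all positions can be listed after
their parents.

To see this, let $M=\Lambda\ln n$. Take consecutive terms $p/q\le(c-2)/n$ and
$p'/q'>(c+3)/n$ of the Farey sequence of order $\lfloor M\rfloor$. They satisfy
$p'q-pq'=1$ and $q+q'>M$. If $q'>M/2$, set $\ell(m)=qm-pn$. Otherwise $q>M/2$,
and we set $\ell(m)=p'n-q'm$. In both cases $\ell(m)=\sigma m+\sigma'n$ with
$\sigma\ne0$ and $\gcd(\sigma,\sigma')=1$. Moreover $0\le\ell\le2n/M$ on
$[c-2,c+3]$, and $\ell(c+3)>0$. Put
\[
s_0=\ell(c),\qquad s_1=\ell(c+1)=s_0+\sigma,\qquad s=\max(s_0,s_1).
\]
Then
\begin{equation}
s_0\ge2\sigma,\qquad s_1>-2\sigma,\qquad
\min(s_0,s_1)\ge\tfrac23s>0,\qquad s\le\frac{2n}{\Lambda\ln n}\le\frac n{10}.
\label{eq:steps}
\end{equation}

Define the \emph{clock} $\tau(j)\in\{0,\dots,n-1\}$ by
$\tau(j)\equiv\sigma j\pmod n$. Passing from a position to its children advances
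the clock by $s_0$ and $s_1$ modulo $n$. The \emph{seed} is
\[
F=\{j:\tau(j)<2s\}.
\]
Since $\gcd(\sigma,n)$ divides $s$, any $s$ consecutive clock values account for
exactly $s$ positions. Thus $\#F=2s$.

\begin{lemma}\label{lem:seed}
Each $f\in F$ has both parents in $F$ or both children in $F$. The seed is
connected by parent--child pairs.
\end{lemma}

\begin{proof}
Use the children if $\tau(f)<s$, and the parents otherwise. For connectivity,
consider the strip $\{(a,b)\in\Z^2:0\le as_0+bs_1<2s\}$. Its rows are intervals,
and consecutive rows share a column because $2s-s_1\ge s_0$. So it is connected
in the square lattice. The map $(a,b)\mapsto m=ac+b(c+1)$, reduced modulo $n$,
sends the strip into $F$ and lattice edges to parent--child pairs. We have
$as_0+bs_1=\sigma m+\sigma'n(a+b)$, and $(m,a+b)$ ranges over all of $\Z^2$. As
$\gcd(\sigma,\sigma')=1$, each $f\in F$ has a preimage with
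$as_0+bs_1=\tau(f)$. So the strip maps onto $F$.
\end{proof}

\subsection{Revealing an embedding}

Let $P$ be a set of positions and let $l\notin P$. A vertex $v$ \emph{matches $l$
on $P$} if, for all $i\in P$, we have $v\sim X_i$ exactly when $l\sim i$.
Lemma~\ref{lem:ring}(i) gives the basic identification rule.
\begin{quote}
$(\star)$ Suppose that $v$ matches $j$ on the two parents of $j$, or on the two
children of $j$. If $v$ matches $l$ on a set containing those two positions, then
$l=j$.
\end{quote}
The \emph{twins} of $j$ are the vertices that match $j$ on all other positions.
They form the set $T_j=T_j(X)$ of possible replacements for $X_j$. The sets $T_j$
are disjoint. The vertices in none of them are \emph{strays}, and form the set
$Q=Q(X)$.

An order $\prec$ of the positions is \emph{admissible} if the seed comes first
and every other position comes after its parents. Ordering by $\tau$, with ties
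broken arbitrarily, is admissible. For $j\notin F$, let $A_j$ be the set of
\emph{candidates}, the vertices matching $j$ on $\{i:i\prec j\}$. By $(\star)$
and Lemma~\ref{lem:seed}, the sets $A_j$ with $j\notin F$ and $T_f$ with $f\in F$
are pairwise disjoint. The remaining vertices are \emph{wasted}, and $W$ denotes
their mass.

Let $h$ denote entropy relative to the weights, so that for a set $P$ of
positions
\[
h(X_P)=-\sum_{y}\Pr(X_P=y)\,\ln\frac{\Pr(X_P=y)}{\prod_{i\in P}x_{y_i}}.
\]
It obeys the chain rule, does not increase under conditioning, and is at most the
logarithm of the mass of the support. Also $h(X)=\ln Z$.

Given the earlier entries, $X_j$ has a density $\rho_j$ on $A_j$ relative to the
weights. Put
\begin{equation}
\eta_j=\int_{A_j}(\rho_j\ln\rho_j-\rho_j+1)\ \ge\
\int_{A_j}(\sqrt{\rho_j}-1)^2\ \ge\ \big(\sqrt{|A_j|}-1\big)^2,
\label{eq:eta}
\end{equation}
where the last step is the Cauchy--Schwarz inequality. Since
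$\E\eta_j=\E|A_j|-1-h(X_j\mid X_i,\ i\prec j)$, the chain rule gives
\begin{equation}
D:=\E\Big[W+\sum_{j\notin F}\eta_j\Big]
=h(X_F)-\ln Z+\sum_{f\in F}\big(1-\E|T_f|\big).
\label{eq:deficit}
\end{equation}
I call $D$ the \emph{deficit}. The right-hand side shows that it is the same for
every admissible order.

One may also keep the seed first and reverse the rest of an admissible order.
Each non-seed position then follows its children, and the same reasoning applies.
The corresponding quantities $A'_j$, $\eta'_j$, $W'$ satisfy
Eqs.~\eqref{eq:eta} and \eqref{eq:deficit} with the same $D$.

Finally, let $g$ be a function on the vertices with values in $[0,1]$, determined
by the entries before $j$. The inequalities $\rho\le2+2(\sqrt\rho-1)^2$ and
$1\le2\rho+2(\sqrt\rho-1)^2$ give
\begin{equation}
\E g(X_j)\le2\,\E\!\int_{A_j}\!g+2\,\E\eta_j,\qquad
\E\!\int_{A_j}\!g\le2\,\E g(X_j)+2\,\E\eta_j .
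\label{eq:compare}
\end{equation}

% ======================================================================
\section{Rigidity from the second neighbours}
\label{sec:rigidity}
% ======================================================================

\begin{proposition}\label{prop:rigid}
We have $\E|Q|\lesssim D$ and $\E\sum_j\big(\sqrt{|T_j|}-1\big)^2\lesssim D$.
\end{proposition}

The proof occupies this section. Its central observation is that, at small
deficit, a vertex cannot serve at either of two consecutive positions. It would
have to bring in one unit of new neighbours in the first role, and two units in
the second.

\subsection{Orders with cells}

Call $j$ a \emph{head} if $2s\le\tau(j)<n-3s$. There are $n-5s\ge n/2$ heads. The
\emph{cell} of a head $j$ is the list
\begin{equation}
j,\quad j+c,\quad j+c+1,\quad j+2c,\quad j+2c+1 .
\label{eq:cell}
\end{equation}
A cell meets, or has a parent--child relation with, only a bounded number of
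other cells. Greedy colouring therefore splits the heads into a bounded number of
classes $J_1,J_2,\dots$, within each of which the cells are disjoint and
unrelated.

For each class $J_r$ define priorities $\tau_r$ on the non-seed positions. The
members of the cell of $j\in J_r$ get priority $\tau(j)+2s_1-\frac12$, and every
other position $i$ gets $\tau(i)$. Perturb these values slightly, so that they
are distinct and each of these cells appears consecutively in the
order~\eqref{eq:cell}. Then $|\tau_r-\tau|\le2s$.

These priorities increase from parent to child. Inside a cell, this is read off
from~\eqref{eq:cell}. The parents outside the cell are
\begin{equation}
j-c-1,\quad j-c,\quad j-1,\quad j+1,\quad j+c-1 .
\label{eq:parents}
\end{equation}
Their clocks exceed $\tau(j)$ by $-s_1,-s_0,-\sigma,\sigma,s_0-\sigma$, and by
Eq.~\eqref{eq:steps} these integers are all smaller than $2s_1$. For the children
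outside the cell the differences are $2s_1,3s_0,2s_0+s_1,s_0+2s_1$, which are all
at least $2s_1$. So $\tau_r$ defines an admissible order, which I call order $r$.
Fix one such order for the next two subsections.

\subsection{The neighbourhood of a head is predictable}

For $i\notin F$, let $L_i$ be the set of \emph{live} vertices: those that match
some position $l\succeq i$ on the positions before $i$. If $i^+$ is the next
position, then $L_{i^+}\subseteq L_i\setminus A_i$ by $(\star)$. After the last
position, take $L_{i^+}=\varnothing$. The sets
\[
K_i=L_i\setminus(A_i\cup L_{i^+})
\]
are disjoint and contain no candidates. By $(\star)$ and Lemma~\ref{lem:seed},
they contain no twins of seed positions. Hence $\sum_i|K_i|\le W$. For $j\in J_r$,
let $\delta_j$ be the sum of $\E(\eta_i+|K_i|)$ over the cell of $j$. Then
$\sum_{j\in J_r}\delta_j\le D$.

\begin{lemma}\label{lem:predict}
Let $j\in J_r$ and $G_j=L_j\setminus A_j$. There is a set $N_j\subseteq G_j$,
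determined by the entries before $j$, such that the error
\[
e_j(u)=\big|\{w\in G_j:w\sim u\}\,\triangle\,N_j\big|
\]
satisfies $\E e_j(X_j)\lesssim\delta_j$.
\end{lemma}

\begin{proof}
Call an embedding \emph{good} if the five candidate sets of the cell have masses
in $[0.9,1.1]$ and $|K_j|+|K_{j+c}|+|K_{j+c+1}|\le0.1$. By Eq.~\eqref{eq:eta} and
Markov's inequality, $X$ fails to be good with probability $O(\delta_j)$.

Fix the entries before $j$. They include those at the
positions~\eqref{eq:parents}, and they determine $G_j$. Let $Y$ be the set of
values of $X_{j+c}$ over all good embeddings with these entries. I claim that no
such good embedding has $X_{j+c+1}\in Y$.

Suppose that a first good embedding has $X_{j+c}=w$ and a second has
$X_{j+c+1}=w$. Let $U$ be the set $A_{j+2c}\cup A_{j+2c+1}$ of the second. Then
$U\subseteq G_j$ and $|U|\ge1.8$. Every $v\in U$ is adjacent to $w$ and not to
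$X_{j+c-1}$. Now follow $v$ in the first embedding. It is in neither $A_{j+c}$
nor $A_{j+c+1}$, because for $c\ge2$ both of these positions are adjacent to
$j+c-1$. It matches $j+2c$ on the parents of $j+2c$. So by $(\star)$, if it
belongs to $L_{j+2c}$, it belongs to $A_{j+2c}$. Thus, in the first embedding,
\[
U\subseteq K_j\cup K_{j+c}\cup K_{j+c+1}\cup A_{j+2c}.
\]
This gives $|U|\le1.2$, a contradiction that proves the claim. Applying
Eq.~\eqref{eq:compare} to the indicators of $Y$ and of its complement, we obtain
\begin{equation}
\E|A_{j+c}\setminus Y|+\E|A_{j+c+1}\cap Y|\lesssim\delta_j .
\label{eq:Y}
\end{equation}

Each $w\in G_j$ matches some $l\succ j$ on the positions before $j$. Classify $w$
by its adjacency to $X_{j-1}$ and $X_{j+1}$.
\begin{itemize}
\item If $w$ is adjacent to both, put it in $N_j$. If it is adjacent to neither,
leave it out. Every possible $l$ has this predicted adjacency to $j$. So if $X_j$
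violates the prediction, then $w\in K_j$.
\item Adjacency to $X_{j-1}$ alone is impossible. It would force
$l\in\{j-c-1,j-c\}$, and these positions precede $j$.
\item If $w$ is adjacent to $X_{j+1}$ alone, put it in $N_j$ exactly when
$w\in Y$. Here $l\in\{j+c,j+c+1\}$. The vertex $w$ matches both of these so far,
since $\Delta(j+c,j+c+1)=\{j,j+2c+1\}$. If $w\sim X_j$, then $w\in A_{j+c}$.
Otherwise $(\star)$ gives $w\in A_{j+c+1}\cup K_{j+c}$.
\end{itemize}
Consequently
$e_j(X_j)\le|K_j|+|K_{j+c}|+|A_{j+c}\setminus Y|+|A_{j+c+1}\cap Y|$, and
Eq.~\eqref{eq:Y} finishes the proof.
\end{proof}

\subsection{Candidates for a head are twins}

\begin{lemma}\label{lem:twins}
In order $r$, we have $\sum_{j\in J_r}\E|A_j\setminus T_j|\lesssim D$.
\end{lemma}

\begin{proof}
Put $A_j^*=\{u\in A_j:e_j(u)\le1\}$ if $|A_j|\le2$, and $A_j^*=\varnothing$
otherwise. Apply Eq.~\eqref{eq:compare} to $\min(1,e_j)$. With
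Lemma~\ref{lem:predict} and Eq.~\eqref{eq:eta}, this gives
\begin{equation}
\E|A_j\setminus A_j^*|\lesssim\delta_j,\qquad
\E\int_{A_j^*}\big(e_j+e_j(X_j)\big)\lesssim\delta_j .
\label{eq:tame}
\end{equation}
For $l\notin F$ and a vertex $w$, define
\[
g_l(w)=\sum_{j\in J_r,\ j\prec l}
\big|\{u\in A_j^*:\text{exactly one of }u\sim w\text{ and }j\sim l\text{ holds}\}\big| .
\]
This function is determined by the entries before $l$. The sets $A_l$ with
$l\succ j$ are disjoint subsets of $G_j$, and a vertex of $A_l$ is adjacent to
$X_j$ exactly when $j\sim l$. The neighbourhoods of $u$ and $X_j$ differ inside
$G_j$ on mass at most $e_j(u)+e_j(X_j)$. So Eq.~\eqref{eq:tame} gives
$\E\sum_l\int_{A_l}g_l\lesssim D$, and Eq.~\eqref{eq:compare} gives
\begin{equation}
\E\sum_{l\notin F}\min\{1,g_l(X_l)\}\lesssim D .
\label{eq:g}
\end{equation}

The reversed order takes care of the truncation in Eq.~\eqref{eq:g}. Let
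$j\in J_r$ and $u\in A_j^*\setminus T_j$. In the reversed order, either $u$ is
wasted or $u\in A'_i$ for some $i\notin F$. In the second case $i\ne j$, since
$A_j\cap A'_j=T_j$.

Moreover, $j$ is not a child of $i$. Indeed $u\sim X_{j+1}$, because
$j+1\prec j$. If $i=j-c$ or $i=j-c-1$, then $i\not\sim j+1$, and $j+1$ has a
larger priority than $i$. So $u\in A_i'$ would give $u\not\sim X_{j+1}$.

By $(\star)$, then, $u$ fails to match $j$ at some child $l$ of $i$. Necessarily
$l\succ j$, so $u$ is counted in $g_l(X_l)$. Therefore
\[
\sum_{j\in J_r}|A_j^*\setminus T_j|\le
W'+\sum_{\substack{i,l\notin F\\ l\text{ child of }i}}\min\{|A'_i|,\,g_l(X_l)\}.
\]
By Eq.~\eqref{eq:eta}, each minimum is $\lesssim\eta'_i+\min\{1,g_l(X_l)\}$. Each
position occurs in at most four terms. The lemma follows from
Eqs.~\eqref{eq:deficit}, \eqref{eq:tame} and \eqref{eq:g}.
\end{proof}

\subsection{Strays are rare}

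\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
For $j\in J_r$ we have
$(\sqrt{|T_j|}-1)^2\le2\eta_j+2|A_j\setminus T_j|$ in order $r$. Sum over $j$ and
$r$, and use Lemma~\ref{lem:twins}. At least half of the positions are heads, so
rotation invariance gives the second estimate.

For the first, write $A_j^r$ for the candidates in order $r$, and $A_j^0$ for
those in the clock order. Let $I(v)$ be the set of positions $i$ such that $v$
matches $i$ on the parents of $i$. This set does not depend on any order. By
$(\star)$, if $v$ is a candidate for $j$ in an admissible order, then $j$ is the
first element of $I(v)\setminus F$ in that order.

The vertices wasted in the clock order, or in some order $r$, have expected mass
$O(D)$. Let $v$ be any other stray, say $v\in A^0_j$. There are three cases.

\emph{Case 1: $j$ is not a head.} Then $I(v)$ is a nonempty subset of
$F\cup\{i:\tau(i)\ge n-3s\}$, a set of $5s$ positions. Rotating $X$ shifts $I(v)$
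and preserves $Q$, and this containment holds for at most $5s$ of the $n$
rotations. So these strays have expected mass at most
$(5s/n)\,\E|Q|\le\frac12\E|Q|$.

\emph{Case 2: $j\in J_r$ and $v\in A_j^r$.} These strays have expected mass
$O(D)$ by Lemma~\ref{lem:twins}.

\emph{Case 3: $j\in J_r$ and $v\in A^r_i$ with $i\ne j$.} For real $t$, the
priorities $\min(\tau,\tau_r+t)$ increase from parent to child. They define an
admissible order, with ties broken by a fixed rule. Suppose that
\begin{equation}
\tau(j)-\min(s_0,s_1)<\tau_r(i)+t<\tau(j).
\label{eq:window}
\end{equation}
On $I(v)\setminus F$, the position $j$ minimises $\tau$, and $i$ is the unique
minimiser of $\tau_r$. So $i$ is the first element of $I(v)\setminus F$ in the
new order. It is preceded by its own parents and, by Eq.~\eqref{eq:window}, by
the parents of $j$. By $(\star)$, a position for which $v$ is a candidate would
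have to equal both $i$ and $j$. Hence $v$ is wasted in the new order.

Since $\tau(i)\ge\tau(j)$ and $\tau_r(i)\le\tau_r(j)$, we have
$|\tau_r(i)-\tau(j)|\le2s$. Thus Eq.~\eqref{eq:window} holds on a subinterval of
$[-3s,3s]$ of length at least $2s/3$. The expected waste is at most $D$ for every
$t$. Averaging over $t\in[-3s,3s]$ shows that Case~3 has expected mass at most
$9D$ for each $r$.

Altogether, $\E|Q|\le\frac12\E|Q|+O(D)$.
\end{proof}

% ======================================================================
\section{The maximal evidence}
\label{sec:max}
% ======================================================================

\subsection{The deficit is negligible}

Let $\tilde X$ be an independent copy of $X$. Call the sets $V_i=T_i(\tilde X)$
\emph{blocks}, and put $\tilde Q=Q(\tilde X)$. A pair $u\in V_i$, $w\in V_l$ with
$i\ne l$ is \emph{wrong} if exactly one of $u\sim w$ and $i\sim l$ holds. Let
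$d(u)$ be the mass of the wrong partners of $u$. Then
\begin{equation}
\E\sum_i\frac1{|V_i|}\int_{V_i}d\ \le\ 3\,\E|Q|\ \lesssim\ D .
\label{eq:wrong}
\end{equation}
To prove this, let $Q_i(X)$ be the set of vertices that, for some $l\ne i$, match
$l$ at every position other than $l$ and $i$, and fail to do so at $i$. By
Lemma~\ref{lem:ring}(i), such a vertex is a stray. It lies in at most three sets
$Q_i$, because $l$ determines $i$ and two different values of $l$ must be
consecutive. Now replace $\tilde X_i$ by a vertex $u\in V_i$ chosen in proportion
to its weight. The new embedding has the law of $X$, and its set $Q_i$ contains
all wrong partners of $u$. Summing over $i$ gives Eq.~\eqref{eq:wrong}.

\begin{proposition}\label{prop:small}
If $\Lambda$ is a large enough absolute constant, then $D<n^{-19}$.
\end{proposition}

\begin{proof}
Put $\epsilon=D/n$, and suppose that $\epsilon\ge n^{-20}$. Let $\phi(j)=i$ if
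$X_j\in V_i$, and $\phi(j)=*$ if $X_j\in\tilde Q$. Let $B$ consist of the
positions $j$ for which at least one of the following holds:
\begin{enumerate}
\item[(a)] $\phi(j)=*$ or $|V_{\phi(j)}|>1.1$;
\item[(b)] (a) fails, and either $d(X_j)>0.1$ or $X$ contains a wrong partner of
$X_j$;
\item[(c)] $|T_m(X)\setminus\tilde Q|<0.9$ for some $m\in j+S$.
\end{enumerate}
Then $\E\#B\lesssim D$. For (a), use Eq.~\eqref{eq:spread} and
Proposition~\ref{prop:rigid}. For (b), use Eqs.~\eqref{eq:spread} and
\eqref{eq:wrong}. For (c), Proposition~\ref{prop:rigid} bounds the expected
number of $m$ with $|T_m|<0.95$, and at most $20|\tilde Q|$ values of $m$ have
$|T_m\cap\tilde Q|>0.05$.

The map $\phi$ is injective outside $B$. Suppose instead that $\phi(j)=\phi(l)=i$
for distinct $j,l\notin B$. By Lemma~\ref{lem:ring}(i) and the failure of (c),
vertices of mass at least $1.8$ outside $\tilde Q$ are adjacent to exactly one of
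$X_j$ and $X_l$. Each lies in $V_i$ or is a wrong partner of $X_j$ or $X_l$. That
allows mass at most $1.3$, a contradiction. Since (b) fails outside $B$, the map
$\phi$ also preserves adjacency and non-adjacency there.

Let $\omega_j$ be the automorphism of $H$ that agrees with $\phi$ at $j$ and
$j+1$, with $\omega_j=*$ if there is none. By Lemma~\ref{lem:ring}(iii) and
rotation invariance, for every $j$,
\[
\Pr(\omega_j=\omega_{j+c}=\omega_{j+c+1}\ne*)\ge1-O(\epsilon).
\]
Write $\Ent$ for Shannon entropy. Because $\epsilon\ge n^{-20}$, the indicator of
an event of probability $O(\epsilon)$ has entropy $O(\epsilon\ln n)$. Hence
$\Ent(\omega_j)\le\ln(2n)+O(\epsilon\ln n)$. By Fano's inequality,
$\Ent(\omega_i\mid\omega_j)\lesssim\epsilon\ln n$ when $i$ is a parent or a child
of $j$, and $\Ent(\phi(j)\mid\omega_j)\lesssim\epsilon\ln n$. Adding these bounds
along a spanning tree of the seed (Lemma~\ref{lem:seed}) gives
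\begin{equation}
\Ent(\phi|_F)\le\ln(2n)+O(s\epsilon\ln n).
\label{eq:frames}
\end{equation}

Given $\tilde X$, the event $\phi(f)=i$ has probability $|V_i|/n$ and confines
$X_f$ to $V_i$. Therefore
\[
h\big(X_f\mid\phi(f),\tilde X\big)\le\E\big[|V_0|\ln|V_0|\big]+O(\epsilon\ln n)
\le O(\epsilon\ln n).
\]
The last step uses $\E|V_0|\le1$, Proposition~\ref{prop:rigid}, and the bound
$y\ln y\le y-1+O(\ln n)(\sqrt y-1)^2$ for $0\le y\le n$. Together with
Eq.~\eqref{eq:frames}, this gives
\[
h(X_F)=h(X_F\mid\tilde X)\le\ln(2n)+O(s\epsilon\ln n).
\]
Insert this in Eq.~\eqref{eq:deficit}. We have $Z\ge2n$ and
$1-\E|T_f|=\E|Q|/n\lesssim\epsilon$. With Eq.~\eqref{eq:steps},
\[
D\lesssim s\epsilon\ln n=\frac{s\ln n}{n}\,D\le\frac{2D}{\Lambda}.
\]
The implied constant does not depend on $\Lambda$. As $D>0$, this is impossible
for large $\Lambda$.
\end{proof}

\subsection{The optimal host is a blow-up}

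What remains is a stability argument of the kind used in~\cite{bhlp,fsw}. Put
$\zeta=n^{-8}$. By Propositions~\ref{prop:rigid} and \ref{prop:small} and
Eq.~\eqref{eq:wrong}, we can fix a value of $\tilde X$ for which
\begin{equation}
|\tilde Q|\le\zeta,\qquad \big||V_i|-1\big|\le\zeta\ \text{ for all }i,\qquad
\sum_{\{u,w\}\text{ wrong}}x_ux_w\le\zeta .
\label{eq:near}
\end{equation}

Consider a copy of $H$ or of $H-j$ that lies in the blocks and has no wrong pair.
It meets each block in a module. By Lemma~\ref{lem:ring}(ii), it either lies in
one block or has at most one vertex in each.

Suppose that a copy of $H$, with one vertex $v$ removed, is of the second kind
and misses the block $V_i$. The neighbours of $v$ in the copy are the remaining
vertices of degree $2c-1$. These are the ones in the blocks $V_l$ with $l\sim i$.
So $v$ is joined to the rest of the copy exactly as position $i$ would be.

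\paragraph*{Every vertex has a block.}
Fix any vertex $v$ and condition on $v\in X$. By Eqs.~\eqref{eq:spread} and
\eqref{eq:near}, with probability $1-O(\zeta)$ the other entries avoid $\tilde Q$
and contain no wrong pair. The probability that they all lie in one block is at
most $n(3/n)^n$. To see this, give $v$ weight one, keep only $v$ and that block,
and use the optimality and homogeneity of $Z$.

Choose $\xi_l\in V_l$ independently, in proportion to weight. Let $p_i$ be the
probability that $v$ matches $i$ relative to $(\xi_l)_{l\ne i}$. These events are
disjoint, and the preceding remarks give
\[
1-O(\zeta)\le\frac{2n}{Z}\sum_ip_i\prod_{l\ne i}|V_l|\le(1+\zeta)^n\sum_ip_i .
\]
So $\sum_ip_i\ge1-O(n\zeta)$, and $p_i\ge1/(2n)$ for some $i=i(v)$.

For $l\ne i$, let $q_l$ be the fraction of the mass of $V_l$ whose adjacency to
$v$ differs from that of $l$ to $i$. The event that $v$ fails to match $i$ at $l$
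and nowhere else has probability at least $p_iq_l$. These events are mutually
disjoint. As $\#\Delta\ge2$, they are also disjoint from all the matching events.
Hence $\sum_{l\neq i}q_l\lesssim n^2\zeta$.

Move every $v$ to the block $i(v)$. A vertex that leaves a block $V_l$ had
$d(v)\ge1/2$, as one sees from any block indexed by $\Delta(l,i(v))$. So the total
mass moved is $O(\zeta)$. From now on, blocks and wrong pairs refer to the new
partition. It covers the host, its blocks have masses $y_i=1+O(\zeta)$, and
\begin{equation}
d(v)\lesssim n^{-6}\quad\text{for every vertex }v.
\label{eq:maxdeg}
\end{equation}

\paragraph*{There are no wrong pairs.}
Let $\lambda=\sum_{\{u,w\}\text{ wrong}}x_ux_w$, so that
$\lambda\lesssim n^{-5}$. By Eq.~\eqref{eq:spread}, with probability $1-o(1)$ the
embedding $X$ has no wrong pair and has one vertex in each block. Thus
$Z\le(2+o(1))\,n\prod_iy_i\le3n$.

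No copy of $H$ has exactly one wrong pair $\{u,v\}$. Suppose one does, and remove
$v$. If the rest lies in one block, then removing $u$ instead shows that $v$ is
in that block too, so $\{u,v\}$ is not wrong. Otherwise the rest misses one block
$V_i$, and $v$ is joined to it as position $i$ would be. If $v\in V_i$, the copy
has no wrong pair. If $v\in V_l$ with $l\ne i$, it has at least
$\#\Delta(i,l)\ge2$.

Now correct the adjacency of all wrong pairs. Every embedding that is destroyed
contained two of them. By Eqs.~\eqref{eq:spread} and \eqref{eq:maxdeg}, the loss
in $Z$ is $O\big(Z(\lambda n^{-6}+\lambda^2)\big)=o(n\lambda)$. On the other
hand, each set with one vertex in each block and exactly one wrong pair becomes a
new copy of $H$. By Eq.~\eqref{eq:maxdeg}, completing a given wrong pair with
random vertices from the other blocks creates a second wrong pair with
probability $o(1)$. So the gain is at least $(2-o(1))\,n\lambda$. Since the host
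is optimal, $\lambda=0$.

\paragraph*{The value of the optimum.}
Every embedding now has one vertex in each block or lies inside a single block.
By optimality, a block of mass $y_i$ contributes at most $Z(y_i/n)^n$. Hence
\[
Z\le2n\prod_iy_i+\frac{Z}{n^n}\sum_iy_i^n .
\]
The expansion of $n^n-\sum_iy_i^n=(\sum_iy_i)^n-\sum_iy_i^n$ has $n^n-n$ terms,
whose geometric mean is $\prod_iy_i$. The inequality of arithmetic and geometric
means gives
\[
\frac{Z}{n^n}\le\frac{2n\prod_iy_i}{n^n-\sum_iy_i^n}\le\frac{2n}{n^n-n}.
\]
No constant depended on the number $N$ of host vertices. Together with
Eq.~\eqref{eq:lower}, this proves Theorem~\ref{thm:main}.\hfill$\square$

% ======================================================================
\section{Conclusions}
\label{sec:conclusions}
% ======================================================================

I have determined the largest evidence that block models can give to a long
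circulant ring, for all but $O(\ln^2n)$ of its interaction ranges. Three
statements summarise the outcome. (1)~Under the non-resonance hypothesis of
Theorem~\ref{thm:main}, the supremum is $2n/(n^n-n)$, and one block per node
attains it up to a relative error $n^{1-n}$. (2)~At resonance a longer ring is a
better model. For $c=\lfloor n/3\rfloor$, for instance, Theorem~\ref{thm:res}
gives a gain of at least $e^{n/164-2}$. (3)~As the range grows from $c=2$, the
first failure of the formula occurs at $c$ of order $n/\ln n$.

The result also puts a ceiling on the comparison made in~\cite{ring}. For fixed
$c\ge2$ and a fixed Beta prior, Stirling's formula gives the unpartitioned ring
the log-evidence $-cn\ln(n/2c)-cn+O(\ln n)$. The supremum of the log evidence
ratio over all block models is therefore
\[
(c-1)\,n\ln n+c\,\big(1-\ln(2c)\big)\,n+O(\ln n),
\]
where the error term depends on $c$ and the prior. At $c=2$, the $(\ln2)\,n$
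gained by cutting the ring in half is a vanishing part of what is available.

I have not evaluated $\Lambda$ or $n_0$. The sharp constant in the critical
denominator remains open, as does the case in which a simple fraction lies in the
interval of Theorem~\ref{thm:main} but not in that of Theorem~\ref{thm:res}. At
resonance Theorem~\ref{thm:res} gives only a lower bound, and the best block
model of $C_n(1,\dots,\lfloor n/3\rfloor)$ is still to be found.

\end{document}
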